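# PAC Learning of $\mathcal{EL}$ Ontologies with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine whether $\mathcal{EL}$ ontologies can be learned efficiently when the teacher's counterexamples are replaced by random examples. $\mathcal{EL}$ ontologies, terminologies and acyclic terminologies are each PAC learnable with membership queries in polynomial time if, and only if, NP = RP. Hardness holds for terminologies with one role name and role depth one, even if the learner may return any $\mathcal{EL}$ ontology over the target vocabulary. Under standard cryptographic assumptions, no efficient learner does noticeably better than guessing, whatever its hypothesis language. Our technique also yields an unconditional superpolynomial lower bound for exact learning from a teacher whose positive counterexamples are just target inclusions padded with concept names.

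## 1 Introduction

The knowledge that goes into an ontology usually belongs to a domain expert who cannot write it down in logic, so it has to be obtained by asking questions. Konev et al. [12] study this process in Angluin's exact learning model [1]. A learner who knows the vocabulary asks whether an inclusion follows from the target ontology (a *membership query*), or submits a hypothesis and receives a counterexample (an *equivalence query*). The fragments $\mathcal{EL}_{lhs}$ and $\mathcal{EL}_{rhs}$, which allow complex expressions on one side only, are learnable in polynomial time. $\mathcal{EL}$ is not, even for acyclic terminologies. Duarte, Konev and Ozaki [7] give an exponential algorithm for terminologies and report that its implementation, ExactLearner, handles ontologies of moderate size.

Equivalence queries ask a great deal of an expert. In [7] it is proposed to dispense with them by moving to the Probably Approximately Correct (PAC) model [17] with membership queries, where the learner sees random examples instead. There are good reasons to expect this to help. Polynomially many examples suffice in principle [4, 15]. Moreover, the lower bound of [12] does not carry over: it forces the learner to find secret subexpressions, for which a PAC learner can substitute its own (Example 1).

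In this paper we show that the problem nevertheless remains hard.

- $\mathcal{EL}$ ontologies, terminologies and acyclic terminologies are each PAC learnable with membership queries in polynomial time if, and only if, NP = RP (Theorem 3). The only limit on the size of the hypothesis is the running time.
- Allowing arbitrary hypotheses and any error noticeably below $1/2$ does not help, even over a fixed vocabulary. For $\mathcal{EL}$ ontologies this assumes one-way functions, and for terminologies it assumes pseudorandom functions in $\mathrm{NC}^1$ (Theorem 4).
- In the experiments of [7], most time-outs occurred when the teacher added concept names to the left-hand sides of target inclusions. This operation alone defeats every exact learner, without any complexity assumption (Theorem 5).

**Related work.** Closest to our work is the lower bound of [12]. From it we take the device of two concept names with a common hidden consequence, and that of a marked path hidden in a tree. Ozaki, Persia and Mazzullo [15] prove polynomial sample bounds for PAC learning $\mathcal{ELH}$, and polynomial time bounds when the data is fixed; see [14] for a survey. Single conjunctive queries are hard to PAC learn, but become easy with membership queries [5]. We know of no earlier lower bound for PAC learning $\mathcal{EL}$ ontologies from inclusions with membership queries. NP-hardness of PAC learning goes back to Pitt and Valiant [16], and with membership queries it was shown for DNF by Feldman [8]. Cryptographic hardness with membership queries, including the idea of making ill-formed queries uninformative, is developed by Angluin and Kharitonov [2]. The Horn rules of Lemma 2 adapt hardness proofs for maximal models of Horn formulas [6, 11].

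## 2 Preliminaries

**Description logic.** $\mathcal{EL}$ concept expressions are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. An *ontology* $\mathcal O$ is a finite set of inclusions $C\sqsubseteq D$. Its size $|\mathcal O|$ is its length, and its vocabulary is $\Sigma_{\mathcal O}$. Entailment is defined as usual and is decidable in polynomial time [3].

Following [7], a *terminology* is an ontology in which every inclusion has a concept name as one of its sides. (In [7], inclusions with the same name on the left are merged into one, which makes no difference here.) An *acyclic terminology* consists of statements $A\sqsubseteq C$ and $A\equiv C$ such that no name $A$ occurs twice on the left or depends on itself.

We view $C$ as a tree $T_C$ whose nodes are labelled with sets of concept names and whose edges are labelled with role names. Its height is the *role depth* of $C$. The *conjuncts* of $C$ are the names in the root label and the expressions $\exists r.D$ given by the edges leaving the root. A set of concept names stands for its conjunction. For a word $w=r_1\cdots r_n$ we write $\exists w.C$ for $\exists r_1.\cdots\exists r_n.C$. An inclusion or ontology *contains* $w$ if $w$ labels a downward path in one of its trees.

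The *canonical model* $\mathcal I_{C,\mathcal O}$ is built from $T_C$ by applying the following step fairly: if $E\sqsubseteq F\in\mathcal O$ and an element satisfies $E$ but not $F$, identify it with the root of a fresh copy of $T_F$. The result is a tree-shaped model of $\mathcal O$ whose root satisfies $D$ iff $\mathcal O\models C\sqsubseteq D$. What happens below an element does not depend on the rest of the tree. Hence an element that enters the construction as the root of a subtree $T_E$ satisfies $D$ iff $\mathcal O\models E\sqsubseteq D$.

Relative to an ontology $\mathcal H$, we say that $\exists r.C'$ *supplies* $\exists r.D$ if $\mathcal H\models C'\sqsubseteq D$, and that a concept name $A$ *supplies* $\exists r.D$ if $\mathcal H\models A\sqsubseteq\exists r.D$.

**Lemma 1.**

*(a) If $\mathcal H$ is a terminology and $\mathcal H\models C\sqsubseteq\exists r.D$, then $\exists r.D$ is supplied by a conjunct of $C$ or by a name $A$ with $\mathcal H\models C\sqsubseteq A$.*

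*(b) Let $\mathcal H$ be any ontology with $\mathcal H\models C\sqsubseteq G$, where the name $G$ is not a conjunct of $C$. Then some left-hand side $E$ in $\mathcal H$ does not have the conjunct $G$ and satisfies $\mathcal H\models C\sqsubseteq E$ and $\mathcal H\models E\sqsubseteq G$. If $\mathcal H$ is a terminology, then in addition every existential conjunct of $E$ is supplied as in (a), with $A\neq G$.*

*Proof.* For a terminology, each successor of the root of $\mathcal I_{C,\mathcal H}$ either belongs to $T_C$ or is created by applying at the root an inclusion with a name $A$ on the left. This gives (a). For (b), let $E$ be the left-hand side used in the step that first labels the root with $G$. The witnesses for the conjuncts of $E$ exist before this step, so none was created by $G$. □

**PAC learning framework.** Fix a target $\mathcal O$ and a distribution on inclusions over $\Sigma_{\mathcal O}$. The learner receives $\Sigma_{\mathcal O}$, numbers $\varepsilon,\delta>0$, and a bound $N$ on $|\mathcal O|$ and on the size of examples. It may draw random inclusions, labelled according to whether $\mathcal O$ entails them. With membership queries, it may also ask for the label of any inclusion over $\Sigma_{\mathcal O}$. The *error* of a hypothesis is the probability that it mislabels a random inclusion.

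A class $\mathcal L$ is *PAC learnable by* $\mathcal L'$ in polynomial time if some randomised learner, for every target in $\mathcal L$ and every distribution, runs in time polynomial in $N$, $1/\varepsilon$ and $1/\delta$, and with probability at least $1-\delta$ returns an $\mathcal H\in\mathcal L'$ over $\Sigma_{\mathcal O}$ with error at most $\varepsilon$. We omit $\mathcal L'$ if it equals $\mathcal L$.

In Sections 3 and 4 we specify a distribution by assigning a list of $\nu$ inclusions, called *tests*, to each tuple $\tau$ of a finite set. An example is a uniformly chosen test for a uniformly chosen $\tau$. A hypothesis *passes* $\tau$ if it labels all tests for $\tau$ correctly. If its error is at most $1/(2\nu)$, it passes at least half of the tuples.

## 3 Learning $\mathcal{EL}$ ontologies

In this section the learner may return any $\mathcal{EL}$ ontology. We first explain why the known construction does not suffice.

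*Example 1.* The hard targets of [12] essentially consist of $A_j^0\sqsubseteq X\sqcap W_j$ and $A_j^1\sqsubseteq X\sqcap W_j$ for $j\le k$, together with $G\equiv X\sqcap W_1\sqcap\dots\sqcap W_k$. Here $W_j=\exists w_j.M$ for a secret word $w_j$, and $X$ generates all paths of the same length without $M$. The expression $W_j$ acts as a name for the disjunction of $A_j^0$ and $A_j^1$, and so saves $2^k$ inclusions. But if the examples do not mention $M$, then any $k$ distinct words of that length serve as well as the secret ones.

We shall arrange that every possible substitute for $W_j$ spells out a satisfying assignment of a given formula.

**The targets.** Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_n$ and $m\geq1$ nonempty clauses, and let $k=|\varphi|$. We regard clauses and assignments as sets of literals. Let $\Gamma$ consist of the following concept names: the $2n$ literals, a name $Y_c$ for each clause $c$, and $F,P_1,\dots,P_k$. The ontology $\Pi$ consists of

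$$x_i\sqcap\bar x_i\sqsubseteq F,\qquad Y_c\sqsubseteq F,\qquad F\sqcap\ell\sqsubseteq Y_c\ \ (\ell\in c),\qquad \bigsqcap_c Y_c\sqsubseteq B\ \ (B\in\Gamma).$$

Each set $S_c=\Gamma\setminus(\{Y_c\}\cup c)$ is closed under $\Pi$.

A set of concept names is a *solution* if its literals include no complementary pair and meet every clause. An inclusion or ontology *reveals a solution* if one of its node labels is a solution. This can be checked in polynomial time and implies that $\varphi$ is satisfiable.

**Lemma 2.** *If $S\subseteq\Gamma$ is not a solution, then $S\subseteq S_c$ for some $c$, or $\Pi\models S\sqsubseteq\Gamma$.*

*Proof.* Suppose that $S$ lies in no $S_c$. Then for every $c$ it contains $Y_c$ or a literal of $c$. As $S$ is not a solution, it contains some $Y_c$ or a complementary pair. So $\Pi$ derives $F$, then every $Y_c$, and then all of $\Gamma$. □

We use one role name $r$ and further concept names $X$, $G$ and $A_j^b$, for $j\le k$ and $b\in\{0,1\}$. Let $\Sigma$ be the resulting vocabulary and put $\mathcal B=\Pi\cup\{X\sqsubseteq\bigsqcap_c\exists r.S_c\}$. For a satisfying assignment $\sigma$, let $W_j=\exists r.(P_j\sqcap\sigma)$ and

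$$\mathcal O_\sigma=\mathcal B\cup\{A_j^b\sqsubseteq X\sqcap W_j\mid j,b\}\cup\{W_1\sqcap\dots\sqcap W_k\sqsubseteq G\}.$$

This is a terminology of role depth one whose size and vocabulary do not depend on $\sigma$. To answer membership queries without knowing $\sigma$, we take fresh names $Z_j$ and put

$$\mathcal O_*=\mathcal B\cup\{A_j^b\sqsubseteq X\sqcap Z_j,\ \ \exists r.\Gamma\sqsubseteq Z_j\mid j,b\}\cup\{Z_1\sqcap\dots\sqcap Z_k\sqsubseteq G\}.$$

**Lemma 3.** *If $C\sqsubseteq D$ is over $\Sigma$ and reveals no solution, then $\mathcal O_\sigma\models C\sqsubseteq D$ iff $\mathcal O_*\models C\sqsubseteq D$.*

*Proof.* A model of $\mathcal O_\sigma$ becomes a model of $\mathcal O_*$ when $Z_j$ is interpreted as $W_j$. This gives the direction from right to left.

For the converse, let $\mathcal I=\mathcal I_{C,\mathcal O_*}$. Its elements outside $T_C$ are leaves with labels $S_c$. Obtain $\mathcal J$ by giving each element labelled $A_j^b$ a new $r$-successor with label $\{P_j\}\cup\sigma$. This label is closed under $\Pi$. So $\mathcal J\models\mathcal O_\sigma$, provided that every $d\in W_j^{\mathcal J}$ lies in $Z_j^{\mathcal I}$.

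To check this, let $e$ be a successor of $d$ whose label includes $\{P_j\}\cup\sigma$. If $e$ is new, then $d$ is labelled $A_j^0$ or $A_j^1$, and so $Z_j$. Otherwise $e$ is a node of $T_C$, because no $S_c$ includes $\sigma$. If its label in $T_C$ already includes $\sigma$, then $e$ satisfies $\Gamma$ by Lemma 2. If not, a literal was derived at $e$. This requires all $Y_c$, so again $e$ satisfies $\Gamma$. In both cases $d\in Z_j^{\mathcal I}$.

Now let $\mathcal O_\sigma\models C\sqsubseteq D$. Then $T_D$ maps homomorphically to $\mathcal J$, root to root. A node sent to a new element is a leaf whose label lies in $\{P_j\}\cup\sigma$. That label is not a solution, so it misses some clause $c$ and lies in $S_c$. The image of its parent satisfies $X$, so we can send the node to a successor in $\mathcal I$ that satisfies $S_c$ instead. Thus $T_D$ maps to $\mathcal I$, and $\mathcal O_*\models C\sqsubseteq D$. □

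**The tests.** For $\tau\in\{0,1\}^k$ let $C_\tau=X\sqcap A_1^{\tau_1}\sqcap\dots\sqcap A_k^{\tau_k}$, and let $C_\tau^{-j}$ result from omitting $A_j^{\tau_j}$. The positive tests for $\tau$ are $C_\tau\sqsubseteq G$ and the inclusions of $\mathcal B$. The negative tests are:

1. $C_\tau\sqsubseteq B$, for each name $B\neq G$ that is not a conjunct of $C_\tau$;
2. $C_\tau\sqsubseteq\exists r.\exists r.\top$, and $C_\tau\sqsubseteq\exists r.B$ for each name $B\notin\Gamma$;
3. $C_\tau\sqsubseteq\exists r.\Gamma$;
4. $C_\tau^{-j}\sqsubseteq G$, for each $j\le k$.

These labels are correct for every $\mathcal O_\sigma$. Indeed, the canonical model of $C_\tau$ consists of a root, labelled with $G$ and the conjuncts of $C_\tau$, and leaves labelled $S_c$ or $\{P_j\}\cup\sigma$. For $C_\tau^{-j}$, no leaf witnesses $W_j$.

**Lemma 4.** *An $\mathcal{EL}$ ontology $\mathcal H$ over $\Sigma$ that reveals no solution passes at most $|\mathcal H|$ tuples.*

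*Proof.* Let $\mathcal H$ pass $\tau$, and take $E$ from Lemma 1(b) for $C_\tau\sqsubseteq G$. By the tests (1), the names among the conjuncts of $E$ are conjuncts of $C_\tau$. By the tests (2), every other conjunct has the form $\exists r.S$ with $S\subseteq\Gamma$.

The set $S$ is not a solution. Since $\mathcal H\models\Pi$, test (3) excludes $\Pi\models S\sqsubseteq\Gamma$. So $S\subseteq S_c$ for some $c$ by Lemma 2, and $\mathcal H\models X\sqsubseteq\exists r.S$.

If some $A_j^{\tau_j}$ were not a conjunct of $E$, we would therefore have $\mathcal H\models C_\tau^{-j}\sqsubseteq E$, contrary to the tests (4). Hence $E$ determines $\tau$, and distinct tuples need distinct left-hand sides in $\mathcal H$. □

Combining Lemmas 3 and 4 gives our first result.

**Theorem 1.** *Unless NP = RP, terminologies with one role name and role depth one are not PAC learnable by $\mathcal{EL}$ ontologies in polynomial time with membership queries.*

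*Proof.* Assume there is such a learner. Given $\varphi$, run it on the tests above with $\varepsilon=1/(2\nu)$ and $\delta=1/3$, stopping it at its time bound $\theta$, which is polynomial in $|\varphi|$. Answer membership queries using $\mathcal O_*$. Accept if a query or the output reveals a solution. An unsatisfiable formula is never accepted.

Suppose that $\sigma$ satisfies $\varphi$. By Lemma 3, until a solution is revealed the simulation coincides with a run on the target $\mathcal O_\sigma$. With probability at least $2/3$, that run returns a hypothesis which passes at least $2^{k-1}$ tuples. For all sufficiently long $\varphi$ we have $\theta<2^{k-1}$, so this hypothesis reveals a solution by Lemma 4. Thus satisfiability is in RP. □

The role depth cannot be lowered. Ontologies of role depth zero can be written in $\mathcal{EL}_{lhs}$, and so are PAC learnable with membership queries in polynomial time [1, 12].

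## 4 Learning acyclic terminologies

Acyclic terminologies cannot contain the rules of $\Pi$, so we need another way to keep membership queries uninformative.

**Hidden concept names.** Let $\mathcal O$ be an ontology over $\Sigma\cup\{Z_1,\dots,Z_h\}$, where the *hidden* names $Z_i$ are not in $\Sigma$. Let $M\in\Sigma$ be a concept name that does not occur in $\mathcal O$. Given distinct words $w_1,\dots,w_h$ of equal length over the role names of $\Sigma$, let $\mathcal O[\bar w]$ result from replacing each $Z_i$ by $\exists w_i.M$, and put

$$\mathcal O^+=\mathcal O\cup\{Z_i\sqsubseteq\exists w_i.\top\mid i\le h\}.$$

**Lemma 5.** *If $C\sqsubseteq D$ is over $\Sigma$ and contains no $w_i$, then $\mathcal O[\bar w]\models C\sqsubseteq D$ iff $\mathcal O^+\models C\sqsubseteq D$.*

*Proof.* From right to left, interpret $Z_i$ as $\exists w_i.M$. For the converse, let $\mathcal I=\mathcal I_{C,\mathcal O^+}$. Obtain $\mathcal J$ by marking with $M$ the end of every $w_i$-path that starts in $Z_i^{\mathcal I}$. Then $\mathcal J\models\mathcal O$ and $Z_i^{\mathcal J}\subseteq(\exists w_i.M)^{\mathcal J}$.

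Suppose that a $w_i$-path leads from $d$ to $e\in M^{\mathcal J}$. As $C$ does not contain $w_i$, the element $e$ is not in $T_C$, so $e\notin M^{\mathcal I}$. Thus $e$ ends a $w_j$-path that starts in $Z_j^{\mathcal I}$. In a tree, only one downward path of a given length ends at $e$. Hence $j=i$ and $d\in Z_i^{\mathcal I}$. It follows that $\mathcal J\models\mathcal O[\bar w]$.

A root-preserving homomorphism from $T_D$ to $\mathcal J$ cannot reach a newly marked element, since $D$ would then contain some $w_i$. It is therefore also a homomorphism to $\mathcal I$. □

We always take $w_i=u_iw$, where the $u_i$ are fixed distinct prefixes of equal length and $w\in\{s_0,s_1\}^k$, for role names $s_0,s_1$.

**Lemma 6.** *Suppose that, for every $w$, the ontologies $\mathcal O^+$ and $\mathcal O$ entail the same inclusions over $\Sigma$. Fix a distribution on inclusions that do not mention $s_0,s_1$. Suppose that on each target $\mathcal O[\bar w]$ a learner achieves error at most $\varepsilon$ within time $\theta$ with probability at least $2/3$. Then it does so with probability at least $2/3-\theta2^{-k}$ when examples and queries are labelled according to $\mathcal O$.*

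*Proof.* The run with labels from $\mathcal O$ does not depend on $w$, and in $\theta$ steps its queries contain at most $\theta$ words of length $k$. So some $w$ is contained in a query with probability at most $\theta2^{-k}$. Outside this event the run coincides with the run on $\mathcal O[\bar w]$, by Lemma 5. The same lemma shows that errors with respect to $\mathcal O$ and $\mathcal O[\bar w]$ are equal. □

**The targets.** Let $\varphi$ be as before, number its clauses $1,\dots,m$, and now let $k=|\varphi|^2$. We use role names $s_0,s_1,t_1,\dots,t_k$, and a role name $r_\ell$ for each $\ell$ in the set $\mathsf{Lit}$ of literals. The hidden names are $Z_1,\dots,Z_n$. For $\Lambda\subseteq\mathsf{Lit}$ put

$$R_\Lambda=\bigsqcap_{\ell\in\Lambda}\exists r_\ell.U_0,\qquad W_j=\exists t_j.(Z_1\sqcap\dots\sqcap Z_n).$$

Let $\mathcal O$ consist of

$$\begin{aligned}
U_p&\sqsubseteq\exists s_0.U_{p+1}\sqcap\exists s_1.U_{p+1} &&(0\le p<k),\\
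V_i&\sqsubseteq Z_i\sqcap R_{\{x_i,\bar x_i\}} &&(i\le n),\\
B_{j,c}&\sqsubseteq W_j\sqcap\bigsqcap_{\ell\in c}\exists t_j.R_{\mathsf{Lit}\setminus\{\bar\ell\}} &&(j\le k,\ c\le m),\\
X&\sqsubseteq\bigsqcap_j\exists t_j.R_{\mathsf{Lit}},\\
G&\equiv X\sqcap W_1\sqcap\dots\sqcap W_k.
\end{aligned}$$

Let $\Sigma$ consist of $M$ and the symbols of $\mathcal O$ that are not hidden. For a satisfying assignment $\sigma$, let the prefix $u_i$ be $r_\ell$, where $\ell$ is the literal of $x_i$ in $\sigma$. Then $\mathcal O[\bar w]$ is an acyclic terminology with vocabulary $\Sigma$, while $\mathcal O$ itself does not depend on $\sigma$.

**Lemma 7.** *$\mathcal O^+$ and $\mathcal O$ entail the same inclusions over $\Sigma$.*

*Proof.* Let $C$ be over $\Sigma$ and $\mathcal I=\mathcal I_{C,\mathcal O}$. An element labelled $Z_i$ is either labelled $V_i$, in which case it already has a $w_i$-path, or is a leaf $e$ created as a witness for some $W_j$. Attach unlabelled paths $w_1,\dots,w_n$ to each such leaf. This yields a model $\mathcal J$ of $\mathcal O^+$.

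The leaf $e$ carries no name from $\Sigma$, and its parent satisfies $X$ or some $B_{j,c}$. Since $\sigma$ satisfies every clause, the parent has a $t_j$-successor $e'$ in $\mathcal I$ satisfying $R_\Lambda$ for some $\Lambda\supseteq\sigma$. All paths $w_i$ start at $e'$. Sending each $e$ and its new paths there, and fixing everything else, maps $\mathcal J$ to $\mathcal I$ while preserving edges and names from $\Sigma$. So every expression over $\Sigma$ that holds at the root of $\mathcal J$ holds at the root of $\mathcal I$. □

**The tests.** Let $V=V_1\sqcap\dots\sqcap V_n$, and let $V^{-i}$ result from omitting $V_i$. Put $E_{j,0}=\exists t_j.V$, and $E_{j,c}=B_{j,c}$ for $c\geq1$. For $\tau\in\{0,\dots,m\}^k$ let $C_\tau=X\sqcap\bigsqcap_jE_{j,\tau_j}$. Let $C_\tau^{-j}$ result from replacing $E_{j,\tau_j}$ by $\bigsqcap_i\exists t_j.V^{-i}$. The tests for $\tau$ are as follows, where $A$ and $r$ range over the concept and role names in $\Sigma$.

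1. $C_\tau\sqsubseteq A$, positive iff $A$ is $G$ or a conjunct of $C_\tau$.
2. $C_\tau^{-j}\sqsubseteq G$, negative.
3. $B_{j,c}\sqsubseteq\exists r.\top$, positive iff $r=t_j$.
4. $V\sqsubseteq A$, positive iff $A$ is some $V_i$; and $V_i\sqsubseteq\exists r.\top$, positive iff $r\in\{r_{x_i},r_{\bar x_i}\}$.
5. $B_{j,c}\sqsubseteq\exists t_j.A$ and $B_{j,c}\sqsubseteq\exists t_j.\bigsqcap_{\ell\in c}\exists r_{\bar\ell}.\top$, negative.

These labels can be read off the canonical models for $\mathcal O$. The *assignment of a node* in a concept expression makes $x_i$ true iff the node has an outgoing $r_{x_i}$-edge.

**Lemma 8.** *Let $\mathcal H$ be a terminology over $\Sigma$ with $|\mathcal H|<\frac12(1+1/m)^k$ that passes at least half of the tuples. Then the assignment of some node in $\mathcal H$ satisfies $\varphi$.*

*Proof.* For each passed $\tau$, take a left-hand side from Lemma 1(b) for $C_\tau\sqsubseteq G$. Some $E$ is taken for a set $\Theta$ of more than $m^k$ tuples. So there is a coordinate $j$ in which $\Theta$ assumes all $m+1$ values. By Lemma 1(b) and the tests (1), for each $\tau\in\Theta$, every conjunct of $E$ is a name that is a conjunct of $C_\tau$, or is supplied by a conjunct of $C_\tau$.

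Choose $\tau\in\Theta$ with $\tau_j=0$. By the tests (2), $E$ has a conjunct $P$ with $\mathcal H\not\models C_\tau^{-j}\sqsubseteq P$. The only conjunct of $C_\tau$ missing from $C_\tau^{-j}$ is $\exists t_j.V$. Hence $P=\exists t_j.Y$ with $\mathcal H\models V\sqsubseteq Y$, and $\mathcal H\not\models V^{-i}\sqsubseteq Y$ for all $i$.

For a clause $c$, choose $\tau'\in\Theta$ with $\tau'_j=c$. Some conjunct of $C_{\tau'}$ supplies $P$. It is not $X$, by the choice of $P$. It does not belong to a coordinate other than $j$, by the role names used and the tests (3). So $\mathcal H\models B_{j,c}\sqsubseteq\exists t_j.Y$ for every $c$.

By the tests (5), no conjunct of $Y$ is a name. So for each $i$, $Y$ has an existential conjunct that follows from $V$ but not from $V^{-i}$. By Lemma 1(a) and the tests (4), it is supplied by $V_i$ and its role name is $r_{x_i}$ or $r_{\bar x_i}$. The root of $Y$ therefore has an $r_\ell$-edge for every literal $\ell$ made true by its assignment. If this assignment falsified a clause $c$, then $\mathcal H$ would entail the second test in (5). □

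**Theorem 2.** *Unless NP = RP, acyclic terminologies are not PAC learnable by terminologies in polynomial time with membership queries.*

*Proof.* Given $\varphi$, run the learner up to its time bound with $\varepsilon=1/(2\nu)$ and $\delta=1/3$, labelling tests and queries according to $\mathcal O$. Accept if the assignment of some node of the output satisfies $\varphi$. Unsatisfiable formulas are never accepted. Since $(1+1/m)^k\geq2^{|\varphi|}$, Lemmas 6–8 show that every sufficiently long satisfiable formula is accepted with probability at least $1/2$. □

We now obtain the main result.

**Theorem 3.** *Let $\mathcal L$ be the class of $\mathcal{EL}$ ontologies, of terminologies, or of acyclic terminologies. The following are equivalent:*

1. *$\mathcal L$ is PAC learnable in polynomial time with membership queries;*
2. *$\mathcal L$ is PAC learnable in polynomial time without membership queries;*
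3. *NP = RP.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Theorems 1 and 2. Assume (3). There are $2^{O(N\log N)}$ ontologies of size at most $N$ over $\Sigma_{\mathcal O}$. With probability at least $1-\delta/2$, each of them that agrees with $O((N\log N+\log(2/\delta))/\varepsilon)$ random examples has error at most $\varepsilon$ [4]. Finding such an ontology in $\mathcal L$ is an NP search problem, because entailment is tractable. By (3) it can be solved in randomised polynomial time with failure probability at most $\delta/2$. □

## 5 Learning with arbitrary hypotheses

We now drop the restrictions on the hypothesis and ask for very little accuracy. A class is *weakly predictable* if there are a polynomial $p$ and a polynomial time learner with membership queries which, for every target and distribution, returns with probability at least $2/3$ a Boolean circuit that labels inclusions with error at most $1/2-1/p(N)$.

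A *pseudorandom function family* is an efficiently computable keyed family of functions $\{0,1\}^n\to\{0,1\}$ that no randomised polynomial time oracle algorithm distinguishes from a random function with non-negligible advantage. Such families exist if one-way functions do [9, 10]. A family is *in* $\mathrm{NC}^1$ if its members have formulas of depth $O(\log n)$. These exist if factoring Blum integers is hard, and also under the decisional Diffie–Hellman assumption [13].

**Encoding formulas.** A formula of *height* $0$ is a literal $x_i=b$. A formula of height $h+1$ has the form $g=(g_{00}\vee g_{01})\wedge(g_{10}\vee g_{11})$, where each $g_{ab}$ has height $h$. By pushing negations to the leaves and duplicating subformulas, any formula of depth $m$ can be written as a formula $f$ of height $m$.

Let $\Sigma$ consist of the concept names $B_0,B_1,K_0,K_1,G,U,M$ and the role names $r,r_0,r_1,t,s_0,s_1$. The hidden names are $Z_0,Z_1,Z_2$. Define

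$$P_{x_i=b}=\exists t^i.Z_b,\qquad P_g=\bigsqcap_{a\in\{0,1\}}\exists r.(\exists r_0.P_{g_{a0}}\sqcap\exists r_1.P_{g_{a1}}),$$

$$\Phi_0(E)=E,\qquad\Phi_{h+1}(E)=\bigsqcap_{b\in\{0,1\}}\exists r.(K_{1-b}\sqcap\exists r_b.\Phi_h(E)).$$

Put $Q=\bigsqcap_{i=1}^n\exists t^i.Z_2$, and encode $x\in\{0,1\}^n$ by $C_x=\Phi_m(\bigsqcap_{i=1}^n\exists t^i.B_{x_i})$. The ontology $\mathcal U$ consists of $\top\sqsubseteq U$ and $U\sqsubseteq\exists s.\top$ for all role names $s\in\Sigma$. The ontology $\mathcal O_f$ extends $\mathcal U$ by

$$B_b\sqsubseteq Z_b\sqcap Z_2,\qquad K_b\sqsubseteq\bigsqcap_g\exists r_b.P_g,\qquad\Phi_m(Q)\sqcap P_f\sqsubseteq G,$$

where $b\in\{0,1\}$ and $g$ ranges over the formulas of heights $0,\dots,m$ from which $f$ is built. Thus $K_b$ satisfies one branch of a disjunction for free, and choosing an $r$-successor in $C_x$ amounts to choosing a disjunct. To make ill-formed queries uninformative, $\mathcal O_f$ also contains the *guards*

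$$\exists ur.(K_0\sqcap K_1)\sqsubseteq G,\qquad\exists vt^i.B_0\sqcap\exists v't^i.B_1\sqsubseteq G,$$

for all $u\in\{rr_0,rr_1\}^h$ with $h<m$, all $v,v'\in\{rr_0,rr_1\}^m$, and $1\le i\le n$. The size of $\mathcal O_f$ is polynomial in $n$ and $2^m$, and $\mathcal O_f[\bar w]$ is a terminology.

**Lemma 9.** *$\mathcal O_f\models C_x\sqsubseteq G$ iff $f(x)=1$. Given $n$, $m$ and an oracle for $f$, one can decide whether $\mathcal O_f$ entails an inclusion $C\sqsubseteq D$ over $\Sigma$ in time polynomial in its size, $n$ and $2^m$.*

*Proof.* In $\mathcal I_{C,\mathcal O_f}$, the names $B_b$ and $K_b$ occur only where they occur in $T_C$, and $Z_2$ occurs exactly where $B_0$ or $B_1$ does. So $G$ is derived only at nodes of $T_C$, and all other elements carry no name from $\Sigma$ except $U$. Let $C'$ result from adding $G$ to the nodes of $C$ at which it is derived. Then $\mathcal O_f\models C\sqsubseteq D$ iff $\mathcal U\models C'\sqsubseteq D$. It remains to compute $C'$.

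Fix a node $d$ of $T_C$. Whether a guard applies at $d$, and whether $d$ satisfies $\Phi_m(Q)$, can be read off $T_C$. The only undecided case is that no guard applies and $\Phi_m(Q)$ holds. Then for each $i$ there is exactly one bit $x_i$ such that $B_{x_i}$ is reached from $d$ by a path $vt^i$ with $v\in\{rr_0,rr_1\}^m$.

*Claim.* Let $g$ be a formula of height $h$ in $f$, and let $e$ be a node of $T_C$ reached from $d$ by a word in $\{rr_0,rr_1\}^{m-h}$. (i) If $e$ satisfies $\Phi_h(Q)$ and $g(x)=1$, then $e$ satisfies $P_g$. (ii) If $e$ satisfies $P_g$, then $g(x)=1$.

We use induction on $h$. For (i) with $h=0$, a $t^i$-path leads from $e$ to $Z_2$, hence to $B_{x_i}$ and $Z_{x_i}$. For $h>0$ and each $a$, choose $b$ with $g_{ab}(x)=1$. Take an $r$-successor of $e$ satisfying $K_{1-b}\sqcap\exists r_b.\Phi_{h-1}(Q)$. It satisfies $\exists r_b.P_{g_{ab}}$ by induction, and the other required conjunct by $K_{1-b}$.

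For (ii), note that a path which leaves $T_C$ can reach a hidden name only if it leaves by an $r_b$-edge from a node labelled $K_b$. All other added subtrees are generated by $\mathcal U$. For $h=0$, the $t^i$-path to $Z_b$ therefore lies in $T_C$ and ends in $B_b$, so $x_i=b$. For $h>0$ and each $a$, the witnessing $r$-successor lies in $T_C$. As no guard applies, it lacks some $K_b$. Its $r_b$-successor satisfying $P_{g_{ab}}$ then lies in $T_C$, and $g_{ab}(x)=1$ by induction. This proves the claim.

So $d$ satisfies $P_f$ iff $f(x)=1$, which takes one oracle call to decide. Applying this to the root of $C_x$ gives the first statement. □

**Theorem 4.** *Consider targets with at most seven concept names and six role names.*

*(a) If pseudorandom functions in $\mathrm{NC}^1$ exist, terminologies are not weakly predictable.*

*(b) If one-way functions exist, $\mathcal{EL}$ ontologies are not weakly predictable.*

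*Proof.* (a) Assume there is a learner. Given an oracle for $f$, run the learner up to its time bound on examples $C_x\sqsubseteq G$ for uniform $x$, with $m=O(\log n)$, answering its queries by Lemma 9. Test its output on $n\cdot p(N)^2$ fresh inputs, and accept if the observed error is at most $1/2-1/(2p(N))$.

Suppose that $f$ belongs to the family. Because of $\mathcal U$, the ontologies $\mathcal O_f^+$ and $\mathcal O_f$ are equivalent. Lemma 6 with $k=n$ and Hoeffding's inequality show that we accept with probability at least $2/3-o(1)$. If $f$ is random, then with probability $1-o(1)$ the fresh inputs are distinct and have not been queried, so we accept with probability $o(1)$. This contradicts pseudorandomness.

(b) Let $f$ be given by a circuit with binary gates. Use the hidden name $Z_2$ and hidden names $Z_{g,b}$ for all inputs and gates $g$ and bits $b$. Extend $\mathcal U$ by

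$$B_b\sqsubseteq Z_2,\qquad\exists t^i.B_b\sqsubseteq Z_{x_i,b},\qquad Z_{g',a}\sqcap Z_{g'',b}\sqsubseteq Z_{g,g(a,b)},$$

$$Q\sqcap Z_{\mathrm{out},1}\sqsubseteq G,\qquad\exists t^i.B_0\sqcap\exists t^i.B_1\sqsubseteq G,$$

where $g',g''$ feed the gate $g$ and $\mathrm{out}$ is the output gate. Suppose that a node satisfies $Q$ and that no inclusion of the last kind applies to it. Then it determines a unique input $x$, and receives $Z_{g,b}$ exactly when $g$ has value $b$ on $x$. Elements outside $T_C$ are labelled only with $U$. So entailment is again decidable in polynomial time with an oracle for $f$, and the argument for (a) applies with $C_x=\bigsqcap_i\exists t^i.B_{x_i}$. □

## 6 Learning from padded inclusions

We finally return to exact learning. The adversary of [12] builds each positive counterexample by chaining many target inclusions. The teacher of ExactLearner starts from one target inclusion and distorts it, and concept saturation on the left was the most harmful distortion observed in [7]. Call a teacher *padding* if each of its positive counterexamples is a target inclusion, possibly with concept names added as conjuncts on the left.

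**Theorem 5.** *For every deterministic exact learner and infinitely many $N$, there are a terminology of size at most $N$ and a padding teacher, with counterexamples of size $O(N)$, against which the learner's queries and output have total size $2^{\Omega(N^{1/7})}$.*

*Proof.* Let $k\geq2$, let $q$ be a prime with $2k^2\le q\le4k^2$, and let $h=k+\lceil2\log_2q\rceil$. Take a name $A_p$ for each point $p\in\mathbb F_q^2$ and a hidden name $Z_\lambda$ for each non-vertical line $\lambda$. Let $\mathcal O$ consist of

$$U_i\sqsubseteq\exists s_0.U_{i+1}\sqcap\exists s_1.U_{i+1},\qquad A_p\sqsubseteq U_0\sqcap\bigsqcap_{\lambda\ni p}Z_\lambda,\qquad\bigsqcap_{\lambda\text{ of slope }a}Z_\lambda\sqsubseteq G,$$

for $0\le i<h$, all points $p$ and all slopes $a$.

Call a set of points, or a label viewed through its names $A_p$, *blocking* if it meets all lines of some slope. A blocking set has at least $q$ points. A non-blocking set misses $q$ lines of distinct slopes, and hence at least $q^2-\binom q2>q^2/2$ points.

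Choose sets $R_1,\dots,R_k$ independently, each by drawing $k$ uniform points, and choose $w\in\{s_0,s_1\}^k$ uniformly. Let $\mathcal O_R$ extend $\mathcal O$ by the inclusions $\bigsqcap_{p\in R_i}A_p\sqsubseteq G$. The target is the terminology $\mathcal O_R[\bar w]$, with words in $\{s_0,s_1\}^h$. Its size is $O(k^7)$. Hidden names are derived only together with $U_0$, so $\mathcal O_R^+$ and $\mathcal O_R$ entail the same inclusions over the target vocabulary.

We treat the output as a last equivalence query, and describe a strategy that does not depend on $R$ or $w$. It applies while the total size of the queries, each counting at least one, is below $\theta=2^k/(k+2)$. Membership queries are answered according to $\mathcal O$. If a hypothesis $\mathcal H$ does not entail the inclusion for some $U_i$, the teacher returns that inclusion.

Otherwise it chooses a set $Y$ of at most $qk$ points meeting every blocking label in $\mathcal H$. Such a set exists, since $qk$ random points miss a given blocking set with probability at most $e^{-k}$. Let $C=\bigsqcap_{p\notin Y}A_p$, whose label is blocking. If $\mathcal H\not\models C\sqsubseteq G$, the teacher returns $C\sqsubseteq G$. Otherwise it takes $E$ from Lemma 1(b), and there are two cases.

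- Suppose that $\mathcal O\not\models C\sqsubseteq E$. The model $\mathcal I_{C,\mathcal O}$ has depth $h$ and at most one successor per element and role name. So $E$ has a path, of the form $\exists v.A$ or $\exists v.\top$ with $|v|\le h+1$, that does not follow from $C$ under $\mathcal O$. The teacher returns this inclusion as a negative counterexample.
- Suppose that $\mathcal O\models C\sqsubseteq E$. Then the set $S$ of points in the root label of $E$ avoids $Y$, so it is not blocking. All other conjuncts of $E$ follow from $U_0$ under $\mathcal H$. The teacher returns the negative counterexample $U_0\sqcap\bigsqcap_{p\in S}A_p\sqsubseteq G$.

The inclusions for the $R_i$ make no difference at a node with a blocking label. So, by Lemma 5, these are the truthful answers of a padding teacher unless one of the following happens.

1. A query contains $w$. This has probability below $\theta2^{-k}$.
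2. A non-blocking label in a query includes some $R_i$. This has probability below $\theta k2^{-k}$.
3. Some chosen $Y$ meets every $R_i$. Each $R_i$ meets a given $Y$ with probability at most $k^2/q\le1/2$, so this has probability below $\theta2^{-k}$.

The sum is below one, so for some target none of these events occurs. The teacher never answers "yes", and hence the learner needs total size at least $\theta$. □

## 7 Conclusion

Replacing the teacher by random examples does not make $\mathcal{EL}$ efficiently learnable unless NP = RP. Hardness persists if one bounds the role depth, and, under cryptographic assumptions, if one fixes the vocabulary and allows arbitrary hypotheses. The NP-hardness results use inverse polynomial error; for constant error we rely on Theorem 4. Our bounds for acyclic targets apply only to hypotheses that are terminologies over the target vocabulary. We leave open whether general $\mathcal{EL}$ hypotheses over that vocabulary help in this case.
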